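# Honest Inference for the Mean Outcome under an Optimal Treatment Regime in High Dimensions without Margin or Positivity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the mean outcome under an optimal treatment regime (the optimal value) usually assume that few patients are nearly indifferent between the treatments. We remove this margin condition in the ultrahigh dimensional model with a sparse linear contrast $\tau$, and we determine the cost of doing so at each distribution. Let $s\log p=o(\sqrt n)$, $r_n=\sqrt{s\log p/n}$ and $\omega_P(t)=t\,\mathrm E\exp\{-\tau^2(X)/t^2\}$. For sub-Gaussian designs we construct one interval whose coverage is uniform without any margin condition, and whose length under $P$ is at most $C\{n^{-1/2}+\omega_P(Cr_n)\}$. Under mild further conditions, every uniformly valid interval has length at least $c\{n^{-1/2}+\omega_P(cr_n)\}$ under the same $P$. No logarithmic factor separates the two bounds. The procedure is doubly robust and needs neither strict positivity nor consistent variable selection. Under the usual margin condition it is asymptotically a root-$n$ Wald interval.

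*Keywords:* optimal treatment regime, optimal value function, ultrahigh dimensions, honest confidence interval, margin condition, double robustness.

## 1. Introduction

A treatment that helps one patient may do nothing for another. An optimal treatment regime (OTR) uses baseline covariates to give each patient the better treatment, and its mean outcome measures what personalization can achieve. This optimal value is not a smooth function of the distribution, because for some patients the two treatments are tied or nearly tied. The size of this group is rarely known before the study.

Our starting point is the work of Shi, Song, Lu and Zhang [18]. For a linear contrast and exponentially many covariates, their Theorem 4.1 shows that the augmented inverse propensity-score weighted estimator (AIPWE) of the optimal value is asymptotically normal if either the propensity score model or the outcome models are correct. The theorem assumes the margin condition
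$$\Pr(|\tau(X)|\le t)\le \bar c\,t\quad\text{for small }t. \tag{1.1}$$
It also assumes propensity scores bounded away from 0 and 1, and an oracle property for all working models, including a misspecified one. Other high dimensional procedures appear in [17, 11]. The methods of [13, 16, 20] allow exact ties. They still need the regret or smoothing bias to be $o(n^{-1/2})$, which they obtain from a margin condition on the nonzero contrasts. In fixed dimension, [9, 8] handle near ties by bounding the nonsmooth term with a supremum. For many separate experiments with weak signals, [7] derived a minimax estimation rate for the optimal value. To our knowledge, none of this work gives a two-sided interval that is uniformly valid in high dimensions without a margin condition, or determines how short such an interval can be.

This paper does both. Following [3], we require coverage over the whole model and assess length at each distribution separately. Theorems 4.1 and 5.1 show that the optimal length is governed by $n^{-1/2}+\omega_P(r_n)$, and that a single interval attains it. When the distribution function of $|\tau(X)|$ is doubling, honest root-$n$ inference is possible if and only if
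$$\Pr\Big(|\tau(X)|\le\sqrt{s\log p/n}\Big)=O\big\{(s\log p)^{-1/2}\big\}. \tag{1.2}$$
The propensity score may equal 0 or 1 on part of the population, and the misspecified nuisance function needs no sparse approximation.

The main difficulty is to bound, from the data, the regret of an estimated regime. The estimation error may point in a direction along which the nearly tied patients have unusually large covariates, and a direct tail bound then loses a logarithmic factor. We show that a sub-Gaussian design has few nearly orthogonal directions of this kind. The procedure finds them, measures the error along them, and corrects the regime until those errors are small. Termination follows from the potential argument familiar from the perceptron and from multicalibration [5]. Our doubly robust step adapts the double calibration of [12], which builds on [1, 19]. The lower bound uses sparse mixtures, as in [6, 2].

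Section 2 describes the model. Section 3 estimates linear functionals of the contrast. Section 4 presents the interval and the main theorem, and Section 5 gives the matching lower bound. All proofs are in Section 6, and Section 7 discusses limitations.

## 2. Optimal treatment regime

Let $X\in\mathbb R^p$ be the covariates, $A\in\{0,1\}$ the treatment and $Y$ the outcome. As in [18], assume SUTVA, no unmeasured confounders, and a linear contrast
$$\tau(X)=\mathrm E\{Y^*(1)-Y^*(0)\mid X\}=X^T\beta_0 .$$
With $h(X)=\mathrm E\{Y^*(0)\mid X\}$, this gives
$$Y=h(X)+AX^T\beta_0+\varepsilon,\qquad \mathrm E(\varepsilon\mid X,A)=0. \tag{2.1}$$
The value of a regime $d$ is
$$V(d)=\mathrm E\{h(X)+d(X)\tau(X)\}=\mathrm EY+\mathrm E[\{d(X)-A\}X]^T\beta_0. \tag{2.2}$$
The last expression is standard for structural nested models [14, 17, 20]. An OTR is $d_0=I(\tau>0)$, and the target is $V_0=V(d_0)=\mathrm E(h+\tau_+)$.

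We observe $n$ independent copies of $(X,A,Y)$. Throughout, $s\ge1$ is an integer and
$$p\ge n,\qquad N\equiv s\log p=o(\sqrt n),\qquad r_n=\sqrt{N/n}.$$
Let $\pi(x)=\Pr(A=1\mid X=x)$ and $\nu=\pi(1-\pi)$. For a constant $C_0\ge 2$, define
$$\Theta=\Big\{\vartheta\in\mathbb R^p:\ \|\vartheta\|_2\le C_0,\ \sum_j\min\big(1,|\vartheta_j|\sqrt{n/\log p}\big)\le s\Big\}.$$
This is the capped sparsity of [21]. It covers $s$-sparse vectors and also allows many small coefficients. Let $\mathcal P_n$ be the set of laws satisfying (2.1) and the following conditions.

(B1.) The first coordinate of $X$ is 1, $\|X\|_\infty\le C_0$, and $\mathrm E\exp\{(X^Tu)^2/C_0^2\}\le2$ for every unit vector $u$.

(B2.) The matrix $\Omega=\mathrm E\{\nu(X)XX^T\}$ has $\lambda_{\min}(\Omega)\ge1/C_0$.

(B3.) $\mathrm E\exp(|Y|/C_0)\le2$ and $\mathrm E(|\varepsilon|\mid X,A)\ge1/C_0$.

(B4.) $\beta_0\in\Theta$, and at least one of the following holds:

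- (P) $\pi(x)=\mathrm{plogis}(x^T\gamma_0)$ for some $\gamma_0\in\Theta$, where $\mathrm{plogis}(z)=e^z/(1+e^z)$;
- (O) $h(x)=x^T\theta_0$ for some $\theta_0\in\Theta$.

Nothing is assumed about the distribution of $\tau(X)$ near zero, and $\beta_0=0$ is allowed. Condition (B2) replaces strict positivity, which is restrictive in high dimensions [4]. The procedure is not told which part of (B4) holds.

Some requirements are stronger than in [18], where the behaviour of the preliminary estimators is itself assumed. We need a sub-Gaussian design, an eigenvalue bound on the whole of $\Omega$, and nondegenerate noise. The correct nuisance model must have sparsity $o(\sqrt n/\log p)$, whereas [18] allows $o(\sqrt{n/\log n})$ once the oracle property is granted.

A sequence of intervals $\mathrm{CI}_n$ is *honest* at level $1-\alpha$ if
$$\liminf_n\inf_{P\in\mathcal P_n}P\{V_0(P)\in \mathrm{CI}_n\}\ge1-\alpha .$$
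We measure near ties by the increasing function
$$\omega_P(t)=t\,\mathrm E_P\exp\{-\tau^2(X)/t^2\}.$$

## 3. Doubly robust estimation for the contrast

Choose integers $m\le n_0$ with
$$n/\log n\le n_0\le n/10,\qquad m=o(n),\qquad N/m=o(n^{-1/2}). \tag{3.1}$$
One choice is $n_0=\lfloor n/10\rfloor$ and $m=\lceil n^{3/4}N^{1/2}\rceil$. Set aside disjoint subsamples $\mathcal I_1,\dots,\mathcal I_5$ of size $n_0$. Write $\mathbb P_I$ for the average over an index set $I$. The tuning constants $K_1,\dots,K_4$ are taken sufficiently large in this order, depending only on $C_0$. All optimizers are selected measurably.

Let $\lambda=K_1\sqrt{\log p/n_0}$. Define $\hat\gamma$ and $\hat\theta$ by minimizing, over the Euclidean ball of radius $C_0$,
$$\mathbb P_{\mathcal I_1}[\log(1+e^{X^T\gamma})-AX^T\gamma]+\lambda\|\gamma\|_1,\qquad \tfrac12\mathbb P_{\mathcal I_1}[(1-A)(Y-X^T\theta)^2]+\lambda\|\theta\|_1 .$$
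Put $\hat\pi=\mathrm{plogis}(X^T\hat\gamma)$ and $\hat\nu=\hat\pi(1-\hat\pi)$. In the spirit of penalized A-learning [15], let $\hat\beta$ minimize over the same ball
$$\mathbb P_{\mathcal I_2}\big[\tfrac12A(1-\hat\pi)(X^T\beta)^2-(A-\hat\pi)(Y-X^T\hat\theta)X^T\beta\big]+\lambda\|\beta\|_1 .$$
Define
$$r=K_2\sqrt{N/n_0},\qquad \mathcal K=\{u\in\mathbb R^p:\|u\|_2\le1,\ \|u\|_1\le\sqrt s\}.$$
By (3.1),
$$r^2=o(n^{-1/2}),\qquad N^2=o(n_0),\qquad r/N^2=o(n^{-1/2}). \tag{3.2}$$

**Lemma 3.1.** *With probability tending to 1 uniformly over $\mathcal P_n$, the set $(r/2)\mathcal K$ contains $\beta_0-\hat\beta$. It also contains $\gamma_0-\hat\gamma$ under (P), and $\theta_0-\hat\theta$ under (O).*

We next estimate $a^T(\beta_0-\hat\beta)$ for a given vector $a$. A *batch* is a fresh subsample divided into equal halves $I$ and $I'$. Put $\ell=\sqrt{\log p/|I|}$ and $R=Y-X^T\hat\theta-AX^T\hat\beta$. Let the weights $g=(g_i)_{i\in I}$ solve
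$$\min\ \mathbb P_I[\hat\nu g^2]\quad\text{subject to}\quad\|g\|_\infty\le K_3,\quad\|\mathbb P_I[\hat\nu gX]-a\|_\infty\le K_4\ell, \tag{3.3}$$
with $g=0$ if the program is infeasible.

Two further sets of weights protect against misspecification. Given vectors $(Z_i)_{i\in I}$ and a target $y$, let $w^\circ$ minimize $\|w\|_\infty$ subject to $\|\mathbb P_I[wZ]-y\|_\infty\le K_4\ell$. Set $W_I(Z,y)=w^\circ$ if $w^\circ$ exists and $n^{-1/4}<\|w^\circ\|_\infty\le K_4$. Otherwise set $W_I(Z,y)=0$. Define
$$y_1=\mathbb P_I\big[(A-\hat\pi)g\,(X,(1-\hat\pi)X)\big]\in\mathbb R^{2p},\qquad w=W_I\big((X,AX),y_1\big),$$
$$y_2=\mathbb P_I[\hat\nu gRX]\in\mathbb R^p,\qquad \mu=W_{I'}(\hat\nu X,y_2),$$
and
$$D_I(a)=\mathbb P_I[\{(A-\hat\pi)g-w\}R]-\mathbb P_{I'}[\mu(A-\hat\pi)].$$
Exchange the halves to obtain $D_{I'}(a)$, and put $D(a)=\{D_I(a)+D_{I'}(a)\}/2$.

The weights $w$ remove the bias under (O), and the weights $\mu$ remove it under (P). The threshold $n^{-1/4}$ switches off the correction that relies on the wrong model. No estimated propensity score is inverted.

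**Theorem 3.1.** *Let $P\in\mathcal P_n$, and condition on preliminary estimators that satisfy the conclusion of Lemma 3.1. Suppose that $\log p=o(|I|)$ and that $a$ is a fixed vector with*
$$u^Ta\le C_0\|u\|_2+3C_0\ell\|u\|_1\quad\text{for all }u. \tag{3.4}$$
*Then there is a function $\xi$ of the batch, with $\mathrm E\xi=0$ and $\mathrm E\xi^4\le C/|I|^2$, such that with probability at least $1-C/|I|$,*
$$|D(a)-a^T(\beta_0-\hat\beta)-\xi|\le Cr(\sqrt s\,\ell+n^{-1/4}).$$

## 4. Honest inference procedure

For $b,u\in\mathbb R^p$, define
$$H(b,u)=\mathrm E\big(r|X^Tu|-|X^Tb|\big)_+,$$
and let $\widehat H(b,u)$ be the corresponding average over $\mathcal I_3$. If the regime $d_b=I(X^Tb>0)$ disagrees with $d_0$ at $X$, then $|\tau(X)|=|X^T(\beta_0-b)|-|X^Tb|$. Hence
$$0\le V_0-V(d_b)\le H\{b,(\beta_0-b)/r\}. \tag{4.1}$$
The direction $(\beta_0-b)/r$ is unknown. We therefore search for the directions that make $H$ large and rule them out.

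Let $k=\lceil N^{1/6}\rceil$ and $\mathcal C=\hat\beta+(r/2)\mathcal K$. Divide $\mathcal I_4$ into $k^2+1$ equal batches. Start from $b=\hat\beta$ and repeat the following steps, with a new batch in each round.

1. For $j=1,\dots,k$, let $u_j$ maximize $\widehat H(b,u)$ over $\{u\in\mathcal K:|u^Tu_i|\le1/k\text{ for all }i<j\}$.
2. Estimate $u_j^T(\beta_0-b)$ by $e_j=u_j^T(\hat\beta-b)+D(u_j)$.
3. If $\max_j|e_j|\le3r/(4k)$, or if no batch remains, stop. Otherwise choose $j$ with $|e_j|>3r/(4k)$, and replace $b$ by the Euclidean projection of $b+\mathrm{sgn}(e_j)\,ru_j/(2k)$ onto $\mathcal C$.

At termination, set $\hat d=d_b$ and $\widehat B=\widehat H(b,u_k)$.

To evaluate $\hat d$, let $\hat a=\mathbb P_{\mathcal I_5}[(\hat d-A)X]$. Divide the remaining observations into $L=\lfloor(n-5n_0)/(2m)\rfloor$ batches of size $2m$. Let $\mathbb P_l$ and $D_l$ refer to the $l$th batch, and define
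$$T_l=\mathbb P_l[Y+(\hat d-A)X^T\hat\beta]+D_l(\hat a),\qquad \widehat V=\frac1L\sum_{l=1}^LT_l,\qquad \widehat{\mathrm{se}}^2=\frac{\sum_l(T_l-\widehat V)^2}{L(L-1)} .$$
With $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, the proposed interval is
$$\big[\widehat V-z_{\alpha/2}\,\widehat{\mathrm{se}},\ \ \widehat V+z_{\alpha/2}\,\widehat{\mathrm{se}}+\widehat B\big]. \tag{4.2}$$

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $C_0$ and the tuning constants, such that the following statements hold uniformly over $P\in\mathcal P_n$.*

*(i) $\{\widehat V-V(\hat d)\}/\widehat{\mathrm{se}}\xrightarrow{d}N(0,1)$, and $c\le\sqrt n\,\widehat{\mathrm{se}}\le C$ with probability tending to 1.*

*(ii) With probability tending to 1,*
$$0\le V_0-V(\hat d)\le\widehat B+o(n^{-1/2}),\qquad \widehat B\le C\omega_P(Cr)+o(n^{-1/2}).$$

*(iii) The interval (4.2) is honest at level $1-\alpha$. With probability tending to 1, its length is at most $C\{n^{-1/2}+\omega_P(Cr)\}$.*

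For $n_0=\lfloor n/10\rfloor$, the radius $r$ is of order $r_n$. When near ties are rare, $\widehat B$ is negligible and we recover doubly robust asymptotic normality.

**Corollary 4.1.** *Suppose $\sqrt n\,\omega_P(Cr)\to0$, which holds under (1.1). Then $\widehat B=o_p(n^{-1/2})$ and $(\widehat V-V_0)/\widehat{\mathrm{se}}\xrightarrow{d}N(0,1)$.*

For comparison, take an estimator with order $s$ nonzero entries and the usual $\ell_1$ error $s\sqrt{\log p/n}$. Condition (A4) of [18] then requires $s^2\log^{3/2}p=o(\sqrt n)$. Corollary 4.1 requires $s\log p=o(\sqrt n)$.

With homoscedastic errors, the added robustness need not increase the variance.

**Corollary 4.2.** *In the setting of Corollary 4.1, suppose that (P) and (O) both hold, $\mathrm{Var}(Y\mid X,A)=\sigma^2$, and $n_0=o(n)$. Put $a_0=\mathrm E\{(d_0-\pi)X\}$. For every $\epsilon>0$, if $K_3$ and then $K_4$ are large enough, with probability tending to 1,*
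$$n\,\widehat{\mathrm{se}}^2\le\mathrm{Var}(h+\tau_+)+\sigma^2(1+a_0^T\Omega^{-1}a_0)+\epsilon .$$
*Moreover, $1+a_0^T\Omega^{-1}a_0\le \mathrm E\{d_0/\pi+(1-d_0)/(1-\pi)\}$.*

The last expectation is the coefficient of $\sigma^2$ in the variance of the AIPWE. The gain comes from using the linearity of $\tau$, as it does in fixed dimension [14].

## 5. Optimality at each distribution

Let $\mathcal P_n^\circ$ consist of the laws that satisfy (2.1) and (B1)–(B4) with $(C_0,s)$ replaced by $(C_0/2,s/2)$, and for which $\Pr(\|X\|_2^2\ge p/C_0)\ge1-1/n$. The last requirement excludes patients whose covariates nearly all vanish. It holds, for example, when a sufficiently large fixed fraction of the covariates take values in $\{-1,1\}$.

**Theorem 5.1.** *Let $\alpha\in(0,1/3)$ and $\epsilon>0$, and suppose $\log\log p\le s\le p^{1/2-\epsilon}$. There is $c>0$, depending only on $(C_0,\alpha,\epsilon)$, such that every sequence of intervals that is honest at level $1-\alpha$ satisfies*
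$$\liminf_n\ \inf_{P\in\mathcal P_n^\circ}P\Big(\mathrm{length}(\mathrm{CI}_n)\ge c\{n^{-1/2}+\omega_P(cr_n)\}\Big)\ge1-3\alpha .$$

The bound holds at each $P$, so it also applies to an honest interval designed for that particular $P$. The alternatives in the proof leave the law of $(X,A)$ unchanged and alter at most $s/2$ coefficients. The bound therefore persists in a randomized trial with a known covariate distribution, and under exact sparsity.

**Corollary 5.1.** *Under the conditions of Theorem 5.1, let $P_n\in\mathcal P_n^\circ$ and $F_n(t)=P_n(|\tau(X)|\le t)$. Suppose $F_n(2t)\le C'F_n(t)$ for all $t>0$ and some constant $C'$. Then the optimal length of an honest interval under $P_n$ is of order*
$$n^{-1/2}+r_nF_n(r_n),$$
*and (4.2) with $n_0=\lfloor n/10\rfloor$ attains it. An honest interval of length $O_p(n^{-1/2})$ under $P_n$ exists if and only if (1.2) holds.*

The table gives three cases. The same interval attains all three orders.

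| Distribution of the contrast | Order of the optimal length |
|---|---|
| Margin exponent $\kappa$: $F_n(t)\asymp\min(1,t^\kappa)$ | $n^{-1/2}+(s\log p/n)^{(1+\kappa)/2}$ |
| Weak signal: $F_n(t)\asymp\min(1,t/\lVert\beta_0\rVert_2)$ | $n^{-1/2}+\min(r_n,\ r_n^2/\lVert\beta_0\rVert_2)$ |
| Ties: $\Pr\{\tau(X)=0\}\ge c$ | $\sqrt{s\log p/n}$ |

By the last row, an interval with root-$n$ length at a law with ties cannot be honest over $\mathcal P_n$. Taking $\beta_0=0$ also shows that the length must depend on the sparsity bound $s$, even when the true contrast is much sparser.

## 6. Technical proofs

We argue along an arbitrary sequence $P=P_n$, which gives uniformity, and we take $n$ large. The constants $c,C$ may change from line to line. We write $Pf$ for the expectation over a new observation, with estimated quantities held fixed.

By (B1), $\|X^Tu\|_{L_q}\le C_q\|u\|_2$ for every fixed $q$, and $\|X^Tu\|_{L_2}\le C_0\|u\|_2$. By (B3), Jensen's inequality and (2.1), $\varepsilon$ and $h(X)$ have bounded $\psi_1$ norms.

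Since $\|\hat\gamma\|_2\le C_0$, the event $|X^T\hat\gamma|>C$ has arbitrarily small probability for large $C$. By the Cauchy–Schwarz inequality and (B2), it then carries at most half of $P\{\nu(X^Tu)^2\}$. Thus
$$P\{\nu\hat\nu^2(X^Tu)^2\}\ge c\|u\|_2^2. \tag{6.1}$$

We use the contraction inequality [10, Theorem 4.12]. For Rademacher variables $\epsilon_i$, 1-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$, a bounded set $T$, and a convex increasing $G\ge0$, it states that
$$\mathrm EG\Big(\tfrac12\sup_{t\in T}\Big|\sum_i\epsilon_i\phi_i(t_i)\Big|\Big)\le \mathrm EG\Big(\sup_{t\in T}\Big|\sum_i\epsilon_it_i\Big|\Big).$$
Suppose that $Z$ has at most $2p$ coordinates, each with bounded $\psi_1$ norm, and that $\log p=o(|I|)$. Let $\phi$ be as above, possibly depending on the observation. Then for any $t>0$, with probability at least $1-p^{-2}$,
$$\sup_{\|u\|_1\le t}|(\mathbb P_I-P)\phi(Z^Tu)|\le Ct\sqrt{\log p/|I|}. \tag{6.2}$$
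Indeed, symmetrization and contraction bound the moment generating function of the left side by that of $4t\|\mathbb P_I[\epsilon Z]\|_\infty$. A Chernoff bound gives (6.2).

**Lemma 6.1.** *Suppose that for all $u$, $\mathbb P_I|Z^Tu|\ge c\|u\|_2-C\ell\|u\|_1$ and $u^Ty\le\rho\|u\|_2+\rho'\|u\|_1$. Then some $w$ satisfies $\|w\|_\infty\le\rho/c$ and $\|\mathbb P_I[wZ]-y\|_\infty\le\rho'+C\ell\rho/c$.*

*Proof.* The compact convex set $\{\mathbb P_I[wZ]+z:\|w\|_\infty\le\rho/c,\ \|z\|_\infty\le\rho'+C\ell\rho/c\}$ has support function
$$(\rho/c)\,\mathbb P_I|Z^Tu|+(\rho'+C\ell\rho/c)\|u\|_1\ \ge\ u^Ty .$$
It therefore contains $y$. □

The next lemma is what removes the logarithmic loss. Its threshold may depend on $X$ in any way.

**Lemma 6.2.** *Let $\|u_j\|_2\le1$ for $j\le k$, and $|u_i^Tu_j|\le1/k$ for $i\ne j$. Under (B1), every measurable $t(X)\ge0$ satisfies*
$$\frac1k\sum_{j=1}^k\mathrm E\{|X^Tu_j|-t(X)\}_+\le C\,\mathrm Ee^{-ct^2(X)}+Ck^{-12}.$$

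*Proof.* A signed sum $v$ of $j$ distinct members of $u_1,\dots,u_k$ has $\|v\|_2^2\le2j$. Put $\Lambda_j=\log(2ek/j)$. By (B1),
$$\Pr\big(X^Tv>C_0\,j\sqrt{52\Lambda_j}\big)\le2e^{-26j\Lambda_j}.$$
There are at most $e^{j\Lambda_j}$ such sums, and $j\Lambda_j\ge\log k$ for $1\le j\le k$. So outside an event of probability $2k^{-24}$, the $j$ largest of the $|X^Tu_i|$ sum to at most $Cj\sqrt{\Lambda_j}$, for every $j$.

In that case, simultaneously for all $t\ge0$,
$$\frac1k\sum_{j}(|X^Tu_j|-t)_+\le\sup_{0<x\le1}x\big\{C\sqrt{\log(2e/x)}-t\big\}_+\le Ce^{-ct^2}.$$
The last step holds because the bracket is positive only if $x\le2e\cdot e^{-t^2/C^2}$, and because $x\sqrt{\log(2e/x)}\le C\sqrt x$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Ck^{-12}$. □

**Proof of Lemma 3.1.** Consider any of the three losses whose model is correct, and let $\vartheta$ be the true parameter. Let $Q(v)\ge0$ be the loss at $\vartheta+v$ minus its linearization at $\vartheta$. We claim that, with probability tending to 1, the gradient at $\vartheta$ equals $z_1+z_2$, where
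$$\|z_1\|_\infty\le\lambda/2,\qquad\|z_2\|_2\le C\sqrt s\lambda,$$
and that
$$Q(v)\ge c\|v\|_2^2-C\lambda\|v\|_1^2\quad\text{whenever }\|v\|_1\le1 .$$

Suppose first that the claim holds. Let $v$ be the estimation error, rescaled to have $\ell_1$ norm 1 if that norm exceeds 1. By convexity, the penalized objective at $\vartheta+v$ is at most its value at $\vartheta$. The set $S=\{j:|\vartheta_j|>\sqrt{\log p/n}\}$ satisfies $|S|\le s$ and $\|\vartheta_{S^c}\|_1\le s\lambda$. Hence, with $t=\|v\|_2+\sqrt s\lambda$,
$$Q(v)+\tfrac\lambda2\|v\|_1\le2\lambda\|v_S\|_1+2s\lambda^2+C\sqrt s\lambda\|v\|_2\le C\sqrt s\lambda t .$$
This gives $\|v\|_1\le C\sqrt s\,t$, and then $c\|v\|_2^2\le C\sqrt s\lambda t+Cs\lambda t^2$. By (3.2), $s\lambda\to0$. Thus $t\le C\sqrt s\lambda$ and $\|v\|_1\le Cs\lambda<1$. No rescaling took place, and $v\in(r/2)\mathcal K$ for large $K_2$.

We now verify the claim. Take $z_2$ to be the mean of the gradient. Bernstein's inequality bounds $z_1$ when $K_1$ is large. For $\hat\gamma$ under (P) and $\hat\theta$ under (O), we have $z_2=0$, and $Q(v)$ is at least $c\,\mathbb P_{\mathcal I_1}[\nu(X^Tv)^2]$ and $\frac12\mathbb P_{\mathcal I_1}[(1-A)(X^Tv)^2]$, respectively. The first bound uses $|X^Tv|\le C_0$. Condition (B2) and Hoeffding's inequality for the entries of the Gram matrices prove the claim in these two cases.

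For $\hat\beta$, condition on $\mathcal I_1$. Then $z_2=-P[(\pi-\hat\pi)(h-X^T\hat\theta)X]$, so
$$\|z_2\|_2\le C\|\pi-\hat\pi\|_{L_4}\|h-X^T\hat\theta\|_{L_4}.$$
Both factors are bounded, and one is at most $C\sqrt s\lambda$ by the cases already treated. Finally, $Q(v)=\frac12\mathbb P_{\mathcal I_2}[A(1-\hat\pi)(X^Tv)^2]$, to which (6.1) and Hoeffding's inequality apply. □

**Proof of Theorem 3.1.** Put $\delta=\beta_0-\hat\beta$ and $f=h-X^T\hat\theta+(1-\hat\pi)X^T\delta$. Then
$$R=\varepsilon+f+(A-1+\hat\pi)X^T\delta,\qquad(A-\hat\pi)R=(A-\hat\pi)(\varepsilon+f)+\hat\nu X^T\delta. \tag{6.3}$$
Let $\xi=(\xi_I+\xi_{I'})/2$, where
$$\xi_I=\mathbb P_I[\{(A-\hat\pi)g-w\}\varepsilon]+1_{(\mathrm P)}\big\{\mathbb P_I[(A-\pi)gf]-\mathbb P_{I'}[\mu(A-\pi)]\big\} \tag{6.4}$$
and $1_{(\mathrm P)}$ indicates that (P) holds.

All weights are bounded. The weights $g$ depend only on the covariates in $I$, and $w$ depends only on the covariates and treatments in $I$. The weights $\mu$ depend only on the data in $I$ and the covariates in $I'$. Each average in (6.4) therefore has conditionally independent, centred terms. It follows that $\mathrm E\xi=0$ and $\mathrm E\xi^4\le C/|I|^2$.

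*Step 1: a good event.* With probability at least $1-C/|I|$, the following four statements hold on both halves.

(a) For $Z=\hat\nu X$ and $Z=(X,AX)$, we have $\mathbb P_I|Z^Tu|\ge c\|u\|_2-C\ell\|u\|_1$ for all $u$. Indeed, (6.1) and (B2) give $P(Z^Tu)^2\ge c\|u\|_2^2$. The fourth moment bound and Hölder's inequality give $P|Z^Tu|\ge c\|u\|_2$. Now apply (6.2) and homogeneity.

(b) For $q=\pi-\hat\pi$ and $q=R-\varepsilon$, we have $\mathbb P_I|qX^Tu|\le C\|q\|_{L_2}\|u\|_2+C\ell\|u\|_1$ for all $u$. This is (6.2) with $Z=qX$.

(c) The vectors $\mathbb P_I[(A-\pi)g(X,(1-\hat\pi)X)]$ and $\mathbb P_I[\hat\nu g\varepsilon X]$ have sup-norm at most $C\ell$. For the first, use Hoeffding's inequality given the covariates. For the second, condition on all covariates and treatments. If $|v_i|\le C$, the conditional mean of $e^{tv_i\varepsilon_i}$ is at most $\mathrm E\{\cosh(2Ct\varepsilon_i)\mid X_i,A_i\}$. The product of these bounds has expectation at most $e^{C|I|t^2}$ for small $t$, so a Chernoff bound applies.

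(d) For each error vector $v$ covered by Lemma 3.1, $\mathbb P_I[(1+|f|)(X^Tv)^2]\le Cr^2$. This follows from Chebyshev's inequality.

The constants in (a)–(d) do not depend on $K_4$, and those in (a) do not depend on $K_3$.

*Step 2: the weights.* By (3.4), (a) and Lemma 6.1, program (3.3) is feasible. By (b) and (c), for all $u$,
$$u^Ty_1\le C\|\pi-\hat\pi\|_{L_2}\|u\|_2+C\ell\|u\|_1,\qquad u^Ty_2\le C\|R-\varepsilon\|_{L_2}\|u\|_2+C\ell\|u\|_1 .$$
For large $K_4$, Lemma 6.1 shows that the weights before thresholding exist and satisfy
$$\|w^\circ\|_\infty\le C\|\pi-\hat\pi\|_{L_2}\le K_4,\qquad\|\mu^\circ\|_\infty\le C\|R-\varepsilon\|_{L_2}\le K_4 .$$
Thresholding thus changes each weight by at most $n^{-1/4}$. The first $L_2$ norm is $O(r)$ under (P), and the second is $O(r)$ under (O). Since $r=o(n^{-1/4})$,
$$w=0\ \text{ under (P)},\qquad\mu=0\ \text{ under (O)}. \tag{6.5}$$
The intercept coordinate of the constraint on $w^\circ$ gives
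$$|\mathbb P_I[(A-\hat\pi)g-w]|\le K_4\ell+n^{-1/4}. \tag{6.6}$$

*Step 3: the remainder.* Write $\rho=r(\sqrt s\ell+n^{-1/4})$, and note that $r^2\le\rho$. By (3.3), $(\mathbb P_I[\hat\nu gX]-a)^T\delta=O(\rho)$.

Suppose that (P) fails, so that (O) holds. With $v=(\theta_0-\hat\theta,\delta)$, equations (6.3) and (6.5) give
$$D_I(a)-a^T\delta-\xi_I=\big(y_1-\mathbb P_I[w(X,AX)]\big)^Tv+O(\rho).$$
The first term on the right is at most $K_4\ell\|v\|_1+n^{-1/4}\mathbb P_I|(X,AX)^Tv|$ in absolute value. This is $O(\rho)$ by (d).

Suppose that (P) holds. Then
$$D_I(a)-a^T\delta-\xi_I=\mathbb P_I[(\pi-\hat\pi)gf]-\mathbb P_{I'}[\mu(\pi-\hat\pi)]+O(\rho).$$
With $v=\gamma_0-\hat\gamma$, Taylor's theorem gives $|\pi-\hat\pi-\hat\nu X^Tv|\le(X^Tv)^2$. By (6.3), (c) and (d), the first average equals $y_2^Tv+O(\rho)$. By (d), the second equals $\mathbb P_{I'}[\mu\hat\nu X]^Tv+O(r^2)$. The constraint on $\mu^\circ$ and the bound $\|\mu-\mu^\circ\|_\infty\le n^{-1/4}$ show that this is also $y_2^Tv+O(\rho)$. The two terms cancel up to $O(\rho)$. The same argument applies to $D_{I'}(a)$. □

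**Proof of Theorem 4.1.** We work on the event of Lemma 3.1, so that $\beta_0\in\mathcal C$.

*Part (i).* Let $a=P[(\hat d-A)X]$, so that $\|a\|_2\le C_0$. By Hoeffding's inequality, $\|\hat a-a\|_\infty\le3C_0\sqrt{\log p/n_0}$ with probability tending to 1. In that case $\hat a$ satisfies (3.4) with $|I|=m$, and $|(\hat a-a)^T(\beta_0-\hat\beta)|\le Cr^2$.

Condition on $\mathcal I_1,\dots,\mathcal I_5$, and define
$$U_l=\sqrt{2m}\,\big\{(\mathbb P_l-P)[Y+(\hat d-A)X^T\hat\beta]+\xi_l\big\}.$$
These variables are i.i.d. and centred, with bounded fourth moments. By (3.1), $L\to\infty$, $L/m\to0$, and the remainder in Theorem 3.1 is $o(n^{-1/2})$. Using (2.2) and a union bound over batches, we obtain with probability tending to 1
$$\max_l\big|\sqrt{2m}\{T_l-V(\hat d)\}-U_l\big|=o(L^{-1/2}). \tag{6.7}$$

It remains to bound $\mathrm EU_1^2$ from below. Put
$$\zeta=\frac{\mathrm{sgn}(\varepsilon)-\mathrm E\{\mathrm{sgn}(\varepsilon)\mid X,A\}}{\mathrm E(|\varepsilon|\mid X,A)} . \tag{6.8}$$
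Then $|\zeta|\le2C_0$, $\mathrm E(\zeta\mid X,A)=0$ and $\mathrm E(\zeta\varepsilon\mid X,A)=1$. Let $S=\sqrt{2m}\,\mathbb P_1\zeta$.

Functions of the covariates and treatments are uncorrelated with $S$. So is $\mathbb P_{I'}[\mu(A-\pi)]$, because it does not involve the outcomes in $I'$ and is centred given the data in $I$. Hence, by (6.6),
$$\mathrm E(U_1S)=1+\mathrm E\,\mathbb P_I[(A-\hat\pi)g-w]=1+o(1).$$
Since $\mathrm ES^2\le4C_0^2$, we get $c\le \mathrm EU_1^2\le C$. Chebyshev's inequality and (6.7) yield
$$2mL\,\widehat{\mathrm{se}}^2=\mathrm EU_1^2+o_p(1). \tag{6.9}$$
Lyapunov's central limit theorem completes part (i).

*Part (ii), Step 1: estimation of $H$.* We have
$$(|y|-|z|)_+=\tfrac12(|z+y|+|z-y|)-|z| . \tag{6.10}$$
Apply (6.2) on $\mathcal I_3$ with $Z=X$, $t=2r\sqrt s$ and $\phi(x)=|X^T\hat\beta+x|-|X^T\hat\beta|$. With probability tending to 1,
$$\sup_{b\in\mathcal C,\,u\in\mathcal K}|\widehat H(b,u)-H(b,u)|\le Cr^2. \tag{6.11}$$

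*Step 2: accuracy of the $e_j$.* Each batch in $\mathcal I_4$ has $|I|\asymp n_0/k^2$ and is independent of the directions examined on it. By (3.2), the remainder in Theorem 3.1 is at most
$$Cr\big(k\sqrt{N/n_0}+n^{-1/4}\big)=o(r/k).$$
Markov's inequality gives $\Pr\{|\xi|>r/(8k)\}\le Ck^8/N^2$. At most $k^3+k$ directions are examined. Outside an event of probability $C(k^5/n_0+k^{11}/N^2)\to0$, we therefore have, in every round and for every $j$,
$$|e_j-u_j^T(\beta_0-b)|\le r/(4k). \tag{6.12}$$

*Step 3: termination and the regret bound.* When $b$ is updated, (6.12) gives $\mathrm{sgn}(e_j)\,u_j^T(\beta_0-b)\ge r/(2k)$. The update lowers $\|\beta_0-b\|_2^2$ by at least $r^2/(4k^2)$, and projection onto the convex set $\mathcal C$ cannot increase it. Its initial value is at most $r^2/4$. So there are at most $k^2$ updates, and the procedure stops with $\max_j|e_j|\le3r/(4k)$.

From now on, $b$ and $u_1,\dots,u_k$ refer to the last round. Put $u_*=(\beta_0-b)/r$. Then $u_*\in\mathcal K$, and (6.12) gives $|u_*^Tu_j|\le1/k$ for all $j$. Thus $u_*$ is feasible in the problem that defines $u_k$. By (4.1) and (6.11),
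$$V_0-V(\hat d)\le H(b,u_*)\le\widehat B+Cr^2. \tag{6.13}$$
This is the first assertion of (ii).

*Step 4: the size of $\widehat B$.* The feasible sets for $u_1,\dots,u_k$ decrease, so $\widehat B\le k^{-1}\sum_j\widehat H(b,u_j)$. Write $z=X^Tb$. By (6.11), Lemma 6.2 with $t=|z|/r$, and (3.2),
$$\widehat B\le C_1r\,Pe^{-c_1z^2/r^2}+o(n^{-1/2})$$
for some constants $c_1,C_1>0$.

We must replace $z$ by $\tau$. On the event $\{|\tau|\le2|z|+2C_1r\}$ we have $z^2\ge\tau^2/8-C_1^2r^2$. This event therefore contributes at most $C\omega_P(Cr)$. On its complement,
$$r|X^Tu_*|-|z|=|\tau-z|-|z|>2C_1r .$$
By Markov's inequality, the complement has probability at most $H(b,u_*)/(2C_1r)$. Hence
$$\widehat B\le C\omega_P(Cr)+\tfrac12H(b,u_*)+o(n^{-1/2}).$$
Substituting (6.13) and rearranging proves the second assertion.

*Part (iii).* By (ii), $V_0$ lies between $V(\hat d)$ and $V(\hat d)+\widehat B+o(n^{-1/2})$. By (i), the last term is $o_p(\widehat{\mathrm{se}})$. Coverage follows from the normal limit in (i). The length bound follows from the bounds on $\widehat{\mathrm{se}}$ and $\widehat B$. □

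**Proof of Corollaries 4.1 and 4.2.** Under (1.1), integration by parts gives $\omega_P(t)\le Ct^2$. Since $r^2=o(n^{-1/2})$, Corollary 4.1 follows from Theorem 4.1.

For Corollary 4.2, note that $\sqrt n\,r\to\infty$, so $\omega_P(Cr)/r\to0$. Hence $\Pr(|\tau|\le tr)\to0$ for each fixed $t$. Since
$$P(\hat d\ne d_0)\le\Pr(|\tau|\le tr)+C/t^2,$$
we get $P(\hat d\ne d_0)\to0$. By (6.5) and Lemma 3.1, $U_1$ differs by $o(1)$ in $L_2$ from
$$\sqrt{2m}\,\big\{(\mathbb P_1-P)(h+\tau_+)+\mathbb P_1[\{1+(A-\pi)g\}\varepsilon]\big\}.$$
The variance of this variable is $\mathrm{Var}(h+\tau_+)+\sigma^2(1+\mathrm E\,\mathbb P_I[\hat\nu g^2])+o(1)$.

Let $g^*=X^T\Omega^{-1}a_0$, so that $P[\nu g^*X]=a_0$. Let $\bar g$ be its truncation to $[-K_3/2,K_3/2]$. The fourth moment bound gives $\|\bar g-g^*\|_{L_2}\le C/K_3$, where $C$ does not depend on $K_3$ or $K_4$. By Hoeffding's inequality, with probability tending to 1, the vector $y=\hat a-\mathbb P_I[\hat\nu\bar gX]$ satisfies
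$$u^Ty\le\{C/K_3+o(1)\}\|u\|_2+CK_3\ell\|u\|_1\quad\text{for all }u .$$
By Lemma 6.1, a change in $\bar g$ of sup-norm at most $C/K_3+o(1)$ makes it feasible for (3.3). Thus
$$\mathrm E\,\mathbb P_I[\hat\nu g^2]\le a_0^T\Omega^{-1}a_0+C/K_3+o(1).$$
The variance bound follows from (6.9), because $2mL/n\to1$.

Finally, $g^*$ is the $\nu$-weighted linear projection of $(d_0-\pi)/\nu$. Therefore
$$1+a_0^T\Omega^{-1}a_0\le1+\mathrm E\{(d_0-\pi)^2/\nu\}=\mathrm E\{d_0/\pi+(1-d_0)/(1-\pi)\}.\qquad\square$$

**Proof of Theorem 5.1.** Fix $P\in\mathcal P_n^\circ$ and define $\zeta$ by (6.8). Constants may now depend on $\alpha$ and $\epsilon$.

Let $\eta_1,\dots,\eta_p$ be independent. Each equals $1$ or $-1$ with probability $q/2$ apiece and is zero otherwise, where $q=s/(100p)$. Put $\varrho=\sqrt{c_0\log p/n}$, with $c_0$ chosen in Step 3. When $\|\eta\|_0\le s/2$, define $Q_\eta$ by
$$dQ_\eta/dP=1+\varrho A\zeta X^T\eta .$$
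This ratio tends to 1 uniformly, because $s\varrho\to0$. The law of $(X,A)$ and the function $h$ are unchanged, and $\beta_0$ becomes $\beta_0+\varrho\eta$. The slack in the definition of $\mathcal P_n^\circ$ gives $Q_\eta\in\mathcal P_n$. The optimal value changes by
$$\Delta(\eta)=P\{(\tau+\varrho X^T\eta)_+-\tau_+\}.$$
We use this formula to define $\Delta$ for all $\eta$.

*Step 1: the mean change.* By the symmetry of $\eta$ and (6.10),
$$\bar\Delta\equiv\mathrm E\Delta(\eta)=\tfrac12\,\mathrm E(\varrho|X^T\eta|-|\tau(X)|)_+ .$$
Fix $x$ with $\|x\|_2^2\ge p/C_0$ and $\|x\|_\infty\le C_0$. At least $cp$ of its coordinates have modulus at least $c$. For an integer $1\le j\le s$, form $j$ disjoint groups of $\lfloor cp/j\rfloor$ such coordinates.

The sum $S$ of $x_i\eta_i$ over one group is symmetric, with $\mathrm ES^2\asymp s/j$ and
$$\mathrm ES^4\le3(\mathrm ES^2)^2+C_0^2\,\mathrm ES^2\le C(\mathrm ES^2)^2 .$$
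The Paley–Zygmund inequality gives $\Pr(S\ge c\sqrt{s/j})\ge c$. The groups are independent, and the remaining coordinates contribute an independent symmetric term. So for some $c_2>0$,
$$\Pr\big(\varrho x^T\eta\ge2c_2r_n\sqrt j\big)\ge e^{-Cj}.$$

If $|\tau(x)|\le c_2r_n\sqrt s$, take $j=\max\{1,\lceil\tau^2(x)/(c_2r_n)^2\rceil\}$. This gives
$$\mathrm E(\varrho|x^T\eta|-|\tau(x)|)_+\ge c\,r_n\exp\{-C\tau^2(x)/r_n^2\}.$$
Enlarge $C$ so that $Cc_2^2\ge2$. If $|\tau(x)|>c_2r_n\sqrt s$, the right side is then at most $c\,r_ne^{-2s}\le c\,r_n/N$, because $s\ge\log\log p$. Integrating over $x$ yields
$$\bar\Delta\ge c\,\omega_P(cr_n)-o(n^{-1/2}). \tag{6.14}$$

*Step 2: a set of alternatives.* In Steps 2 and 3, assume that $\bar\Delta\ge n^{-1/2}$. The function $\Delta$ is convex and $C_0\varrho$-Lipschitz. Let $\eta^{(i)}$ be $\eta$ with its $i$th coordinate resampled, and let $\partial\Delta$ be a subgradient. The Efron–Stein inequality gives
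$$\mathrm{Var}\,\Delta\le\mathrm E\sum_i\{\Delta(\eta)-\Delta(\eta^{(i)})\}_+^2\le4\,\mathrm E\|\partial\Delta(\eta)\|_2^2\le C\log p/n .$$
By Cantelli's inequality, $\Pr(\Delta\ge\bar\Delta/2)\ge c/\log p$. A binomial tail bound gives
$$\Pr(\|\eta\|_0>s/2)\le(e/50)^{s/2}\le e^{-1.4s}=o(1/\log p).$$

Let $\Gamma=P[A\zeta^2XX^T]$. Its operator norm is at most a constant $C_2$. For every $y\in\mathbb R^p$,
$$\mathrm Ee^{y^T\eta}=\prod_i\{1+q(\cosh y_i-1)\}\le\exp\big(q\|y\|_2^2e^{\|y\|_\infty}\big). \tag{6.15}$$
Take $y$ to be a row of $\Gamma$ multiplied by $\pm\log p/(4C_2)$. Since $q\le p^{-1/2}$, the right side of (6.15) is at most $e$. A Chernoff bound and a union bound give $\Pr(\|\Gamma\eta\|_\infty>8C_2)\le2e/p$. Consequently the set
$$\mathcal G=\{\eta:\ \|\eta\|_0\le s/2,\ \ \|\Gamma\eta\|_\infty\le8C_2,\ \ \Delta(\eta)\ge\bar\Delta/2\}$$
has probability at least $c/\log p$.

*Step 3: the alternatives cannot be detected.* Let $\bar Q$ be the mixture of the product laws $Q_\eta^n$, with $\eta$ conditioned on $\mathcal G$. Let $\eta'$ be an independent copy of $\eta$, and put $M=n\varrho^2\eta^T\Gamma\eta'$. Then
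$$\chi^2(\bar Q,P^n)=\mathrm E\{(1+M/n)^n-1\mid\eta,\eta'\in\mathcal G\}\le C\log^2p\ \mathrm E\big\{I(\eta'\in\mathcal G)\,|e^M-1|\big\}.$$
Fix $\eta'\in\mathcal G$. Jensen's inequality gives $\mathrm Ee^M\ge1$, so by (6.15),
$$\mathrm E(e^M-1)^2\le\mathrm Ee^{2M}-1\le\exp\big\{C(s^2/p)\,p^{16C_2c_0}\log^2p\big\}-1 .$$
Choose $c_0=\epsilon/(32C_2)$. Since $s^2/p\le p^{-2\epsilon}$, the right side is at most $p^{-\epsilon}$. Hence $\chi^2(\bar Q,P^n)\le Cp^{-\epsilon/2}\log^2p\to0$.

Under $\bar Q$, an honest interval contains a point no smaller than $V_0(P)+\bar\Delta/2$ with probability at least $1-\alpha-o(1)$. The same is therefore true under $P^n$. Under $P^n$ the interval also contains $V_0(P)$ with probability at least $1-\alpha-o(1)$. Its length is thus at least $\bar\Delta/2$ with probability at least $1-2\alpha-o(1)$.

*Step 4: the parametric term.* If $\bar\Delta<n^{-1/2}$, use the single alternative $dQ/dP=1+t\zeta/\sqrt n$. It adds $t/\sqrt n$ to both $h$ and $V_0$, and it lies in $\mathcal P_n$ because $X$ contains an intercept. Moreover, $\chi^2(Q^n,P^n)\le\exp(4C_0^2t^2)-1$. For a small constant $t>0$, the total variation distance is at most $\alpha$. As in Step 3, the length is at least $t/\sqrt n$ with probability at least $1-3\alpha-o(1)$.

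In both cases the length is at least $c(n^{-1/2}+\bar\Delta)$ with the required probability. Inequality (6.14) completes the proof. □

**Proof of Corollary 5.1.** For every $t>0$,
$$e^{-1}F_n(t)\le\omega_{P_n}(t)/t\le F_n(t)+\sum_{j\ge0}e^{-4^j}F_n(2^{j+1}t)\le CF_n(t).$$
The doubling condition also gives $F_n(cr_n)\asymp F_n(r_n)\asymp F_n(Cr_n)$. Now apply Theorems 4.1 and 5.1. □

## 7. Discussion

In the sparse linear contrast model, a margin condition is not needed for valid inference on the optimal value. The mass of near ties at scale $\sqrt{s\log p/n}$ determines the attainable length, and one doubly robust interval adapts to it.

The search for the directions $u_j$ is the only nonconvex step, and we do not claim that it runs in polynomial time. It can be omitted at a logarithmic cost. Take $\hat d=d_{\hat\beta}$ and $\widehat B=\mathbb P_{\mathcal I_3}(t-|X^T\hat\beta|)_+$, where $t=K_5r\sqrt{\log N}$ and $K_5$ is a large constant. With $\delta=\beta_0-\hat\beta$, Condition (B1) gives
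$$P(|X^T\delta|-t)_++tP(|X^T\delta|>t)\le Cr/N^2,$$
and the sampling error of $\widehat B$ is $o_p(r^2)$. By (4.1), the regret is at most $\widehat B+o_p(n^{-1/2})$, and $\widehat B\le t\Pr(|\tau|\le2t)+o_p(n^{-1/2})$. Theorem 4.1 therefore holds for this convex procedure with $r\sqrt{\log N}$ in place of $r$. We do not know whether the sharp length is attainable in polynomial time.

The results are asymptotic, and the tuning constants depend on $C_0$. The upper and lower bounds agree up to constants, including the constant in the argument of $\omega_P$. Exact constants, several treatment options and several stages remain open.

## References

[1] S. Athey, G. W. Imbens, and S. Wager. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. Ser. B*, 80:597–623, 2018.

[2] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 45:615–646, 2017.

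[3] T. T. Cai, M. G. Low, and Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.*, 41:722–750, 2013.

[4] A. D'Amour, P. Ding, A. Feller, L. Lei, and J. Sekhon. Overlap in observational studies with high-dimensional covariates. *J. Econometrics*, 221:644–654, 2021.

[5] U. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In *Proc. ICML*, 2018.

[6] Yu. I. Ingster, A. B. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 4:1476–1526, 2010.

[7] B. Koch, W. Chou, A. Bibaut, and N. Kallus. Policy learning with weak signals. arXiv:2610.10167, 2026.

[8] E. B. Laber, D. J. Lizotte, M. Qian, W. E. Pelham, and S. A. Murphy. Dynamic treatment regimes: technical challenges and applications. *Electron. J. Stat.*, 8:1225–1272, 2014.

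[9] E. B. Laber and S. A. Murphy. Adaptive confidence intervals for the test error in classification. *J. Amer. Statist. Assoc.*, 106:904–913, 2011.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, Berlin, 1991.

[11] M. Liang, Y.-G. Choi, Y. Ning, M. A. Smith, and Y.-Q. Zhao. Estimation and inference on high-dimensional individualized treatment rule in observational data using split-and-pooled de-correlated score. *J. Mach. Learn. Res.*, 23, 2022.

[12] L. Liu, X. Wang, and Y. Wang. Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174, 2023.

[13] A. R. Luedtke and M. J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*, 44:713–742, 2016.

[14] J. M. Robins. Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*, 189–326. Springer, New York, 2004.

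[15] C. Shi, A. Fan, R. Song, and W. Lu. High-dimensional A-learning for optimal dynamic treatment regimes. *Ann. Statist.*, 46:925–957, 2018.

[16] C. Shi, W. Lu, and R. Song. Breaking the curse of nonregularity with subagging: inference of the mean outcome under optimal treatment regimes. *J. Mach. Learn. Res.*, 21, 2020.

[17] C. Shi, R. Song, and W. Lu. Robust learning for optimal treatment decision with NP-dimensionality. *Electron. J. Stat.*, 10:2894–2921, 2016.

[18] C. Shi, R. Song, W. Lu, and D. Zhang. Inference of the mean outcome under an optimal treatment regime in high dimensions. Manuscript submitted to *Bernoulli*.

[19] Y. Wang and R. D. Shah. Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661, 2020.

[20] J. Whitehouse, Q. Chen, M. Austern, and V. Syrgkanis. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780, version of 2026.

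[21] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. Ser. B*, 76:217–242, 2014.
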